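# The Exact Scaling Law of Transformer Test-Time Computing for In-Context Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many reasoning paths must a transformer sample, and how does that number fall as the prompt or the paths get longer? We answer this for in-context regression with a $k$-sparse binary coefficient in $d$ dimensions, in the sampling framework of Chen, Lu, Wu and Zou (2025). Let $K=k\log(d/k)$. With $n\sim2\alpha K$ examples, $\alpha<1$, and paths of fixed length $T\ge2$, the optimal number of paths is $e^{(E+o(1))K}$, where
$$E=1-\alpha-\alpha(T-1)\big(1-\alpha^{1/(T-1)}\big).$$
For long paths, $T\sim2\tau K/\log k$, the exponent is $1-\alpha-\tau+\alpha\log(\alpha+\tau)$, which reaches zero at $\tau=1-\alpha$. The lower bound is unconditional. It holds for all weights of a one-layer transformer, all attention nonlinearities and all sampling algorithms. When $\tau=0$, the optimum is attained by the gradient descent transformer with softmax sampling and a geometric temperature schedule. Best-of-$N$ needs only the in-context loss as its reward, and majority vote needs only one more step.

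## 1 Introduction

A language model can spend test-time computation on longer reasoning paths or on more of them. In the second case, an answer is selected by a reward (Cobbe et al., 2021) or by majority vote (Wang et al., 2023). Experiments suggest that these resources obey scaling laws (Snell et al., 2024; Wu et al., 2024). A theory should give the exchange rate between them, and should say whether a better decoding rule could improve it.

Chen et al. (2025) introduced a model in which these questions are precise. A one-layer transformer reads regression examples, and a sampling algorithm turns each hidden state into the next token. For $k$-sparse binary coefficients, they give recovery guarantees for greedy decoding and majority vote when $n\gtrsim k^4$. They also separate the two methods in the noiseless case $n=k=1$. They then fit accuracy as a function of the path length $T$ and the number of paths $N$, and leave best-of-$N$ and other sampling algorithms open.

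**Our contributions.** We determine the optimal trade-off among $n$, $T$ and $N$ in this model, for every sparsity $1\ll k\ll d$.

- We prove a lower bound on $N$ for all weights and all samplers, including samplers with unlimited memory and computation (Theorem 4.1). It covers both linear and softmax attention.
- We match its exponent with best-of-$N$ (Theorem 4.2) and, up to one reasoning step when $\tau=0$, with majority vote (Theorem 4.3).
- We locate the reasoning length at which sampling becomes unnecessary. Below $(2K-n)/\log k$ forward passes in total, no scheme finds a constant fraction of the support. Above it, one deterministic path finds almost all of it (Corollary 4.4).

## 2 Related Works

**Theory for test-time computing.** Huang et al. (2025) show that a transformer with chain of thought can learn multi-step gradient descent (GD). Takanami and Pehlevan (2026) derive asymptotics in reasoning depth for a trained, deterministic linear update. Levi (2026) derives pass@$N$ laws in a linear model with latent instance difficulty. These works evaluate a specified inference rule. Mirtaheri et al. (2025) give exponential separations between sequential and parallel scaling on graph problems. We optimize over inference rules and obtain the exact exponent.

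**Sparse regression.** At constant noise, approximate recovery becomes statistically possible at $n\approx2K/\log k$, with an all-or-nothing transition (Gamarnik and Zadik, 2017; Reeves et al., 2019). Known efficient methods need $n$ of order $K$. Evidence for this gap includes overlap gaps (Gamarnik and Zadik, 2017) and low-degree bounds (Bandeira et al., 2022). Chen, Sheehan and Zadik (2024) prove that low-temperature local Markov chains are slow when $n=o(K)$ and $k$ is below about $d^{1/3}$.

Our upper bound guesses part of the support and completes the rest. This idea underlies subexponential algorithms for sparse PCA (Ding et al., 2019). Bandeira et al. (2022) describe the related heuristic of crossing a free-energy barrier by random guessing. Decoding against successive residuals appears in Joseph and Barron (2014).

**Query lower bounds.** Celentano et al. (2020) bound the error of first-order methods with coordinatewise updates and a fixed number of iterations. Simchowitz et al. (2018) and Braverman et al. (2020) prove matrix–vector query bounds for PCA and dense regression. We borrow Gaussian conditioning and the comparison with a null model from this literature. Our problem also requires the exact rate of an exponentially small success probability, as a function of the number of adaptive rounds.

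### 2.1 Preliminaries

Let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1)$ entries, rows $x_1,\dots,x_n$ and columns $a_1,\dots,a_d$. Let $\mathcal W$ be the set of binary vectors with $k$ ones. The truth $w^*=1_S$ is uniform on $\mathcal W$, and
$$y=Xw^*+\sigma z,\qquad z\sim\mathcal N(0,I_n).$$
Here $X,S,z$ are independent, and we call them the *data*. Write $r(w)=y-Xw$ and $r_F=r(1_F)$. Put $\ell=\log(d/k)$ and $K=k\ell$.

**Assumption 2.1.** The noise level $\sigma>0$ is fixed, $k\to\infty$, $k/d\to0$, and
$$\frac{n}{2K}\to\alpha\in(0,1),\qquad \frac{T\log k}{2K}\to\tau\in[0,\infty).$$
The length $T$ is constant or tends to infinity.

This assumption is in force throughout. It gives $\log|\mathcal W|\sim K$ and $K=o(d)$. It also makes $k$, $T$ and $\log d$ all $o(K)$. "With high probability" (w.h.p.) means with probability tending to one.

## 3 Scaling Test-time Computation for In-Context Sparse Regression

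### 3.1 A General Framework

Tokens lie in $\mathbb R^d\times\mathbb R\times\mathbb R^d\times\mathbb R$. The prompt $H_0$ has columns $(x_j,y_j,0,0)$ for $j\le n$, followed by $h_0=(0,0,0,1)$.

**Definition 3.1 (Decoder).** A decoder consists of matrices $V,W$, a measurable map $\varphi$ from attention scores to attention weights, and a sampler. These may depend on $d,k,n,\sigma,T$ but not on the data. For $t=1,\dots,T$:

1. Compute $\tilde h_{t-1}=h_{t-1}+VH_{t-1}\,\varphi(H_{t-1}^\top Wh_{t-1})$.
2. Draw $h_t$ from a distribution determined by $(h_s,\tilde h_s)_{s<t}$.
3. Set $H_t=(H_{t-1},h_t)$.

We write $w_t$ for the third block of $h_t$. The answer of the path is $w_T$.

The mechanism of Chen et al. (2025) has $\varphi(s)=s/n$ and a sampler that sees only $\tilde h_{t-1}$. Definition 3.1 also allows softmax attention. A feed-forward network after the attention layer can be absorbed into the sampler.

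We run $N$ paths independently on the same prompt. *Best-of-$N$* returns the answer with the smallest in-context loss $\|r(w)\|^2$. *Majority vote* returns the most frequent answer.

### 3.2 Sampling Algorithms

All our upper bounds use one transformer. Take $\varphi(s)=s/n$, and let $W(a,b,w,c)=(w,-c,0,0)$ and $V(a,b,w,c)=(0,-b,-\eta a,0)$. If the generated tokens have the form $(0,0,w,1)$, then
$$\tilde h=\big(0,\ y^\top r(w)/n,\ \tilde w,\ 1\big),\qquad \tilde w=w+\frac\eta nX^\top r(w).\tag{1}$$
This is the GD transformer of Huang et al. (2025) and Chen et al. (2025), with one more nonzero entry in $V$. The two algorithms below ignore the extra output. We set $\eta=\alpha$.

**Algorithm 1 (Annealed softmax sampling).** Fix integers $k=m_0\ge m_1\ge\cdots$. At step $t$, draw $k-m_t$ indices without replacement, with weights
$$\exp\big(n\tilde w_i/(\eta\, m_{t-1})\big).$$
Let $w_t$ be their indicator vector, and output $(0,0,w_t,1)$.

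The *geometric schedule* of length $T$ has $m_t=\lfloor k\alpha^{t/(T-1)}\rfloor$ for $0<t<T$, and $m_T=0$.

**Algorithm 2 (Checking step).** Call $i$ *eligible* if $\tilde w_i>\theta:=2\eta\sigma\sqrt{(\log d)/n}$. Output a uniformly random set of $k$ eligible indices, or any $k$ indices if fewer are eligible.

## 4 Analysis of the Inference Scaling Law

For $0<\rho\le1$, define
$$\psi_1(\rho)=0,\qquad\psi_T(\rho)=(T-1)\big(1-\rho^{1/(T-1)}\big),\qquad\psi_\infty(\rho)=\log(1/\rho).$$
These increase with $T$. We use $\psi_\infty$ when $T\to\infty$. For $\alpha+\tau<1$, set
$$\boxed{E=E_T(\alpha,\tau)=1-\alpha-\tau-\alpha\,\psi_T(\alpha+\tau).}$$
With $\rho=\alpha+\tau$, we have $E\ge1-\rho+\rho\log\rho>0$.

**Theorem 4.1 (Lower bound for every decoder).** Let $\alpha+\tau<1$ and $\varepsilon>0$. For every decoder, if $N\le e^{(E-\varepsilon)K}$, then w.h.p. none of the $N$ answers equals $w^*$.

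Every rule that selects one of the answers therefore fails, even with an oracle reward. The proof is in Appendix B.

**Theorem 4.2 (Best-of-$N$ attains the bound).** Let $\alpha+\tau<1$ and $\varepsilon>0$. There is a sampler for the transformer (1) such that best-of-$N$ returns $w^*$ w.h.p. whenever $N\ge e^{(E+\varepsilon)K}$. If $\tau=0$, the sampler is Algorithm 1. For constant $T$, it uses the geometric schedule.

**Theorem 4.3 (Majority vote needs one more step).** Let $T$ be constant and $\varepsilon>0$. Run Algorithm 1 with the geometric schedule of length $T$, followed by one step of Algorithm 2. Majority vote returns $w^*$ w.h.p. whenever $N\ge e^{(E_T(\alpha,0)+\varepsilon)K}$.

The proofs are in Appendix C. The resulting law is as follows.

| Reasoning length | Optimal $(\log N)/K$ | At $\alpha=1/2$ |
|---|---|---|
| $T=1$ | $1-\alpha$ | $0.500$ |
| $T=2$ | $(1-\alpha)^2$ | $0.250$ |
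| $T=3$ | $1-3\alpha+2\alpha^{3/2}$ | $0.207$ |
| $1\ll T\ll K/\log k$ | $1-\alpha+\alpha\log\alpha$ | $0.153$ |
| $T\sim2\tau K/\log k$ | $1-\alpha-\tau+\alpha\log(\alpha+\tau)$ | tends to $0$ as $\tau\uparrow1/2$ |

At constant length, each additional step saves an exponential factor in $N$. The exponent approaches a plateau, with a gap of about $\alpha\log^2\alpha/(2T)$. It stays there until $T$ has order $K/\log k$.

**Where the formula comes from.** Suppose $m$ true indices remain unfound. The gradient places most of them in a list of about $ke^{(1-\alpha k/m)\ell}$ indices, so each correct guess costs $(1-\alpha k/m)\ell$ in log-probability. Recomputing the gradient makes later guesses cheaper, and the geometric schedule minimizes the total cost. Each forward pass also supplies a noisy linear equation worth $\frac12\log k$ nats. These equations help only when there are enough of them to identify the whole remainder, which happens at $m=(\alpha+\tau)k$. Theorem 4.1 shows that dense queries, soft guesses and other uses of the hidden states cannot lower this cost.

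The next result allows paths to communicate, as in tree search or ensembling.

**Corollary 4.4 (All-or-nothing transition in total computation).** Let $Q\log k/(2K)\to\tau$.

1. Suppose $\tau<1-\alpha$. Any scheme that accesses the data through $Q$ forward passes in total, and outputs $\hat w\in\mathcal W$, has $\langle\hat w,w^*\rangle/k\to0$ in probability.
2. Suppose $\tau>1-\alpha$. One path of length $Q$, with the transformer (1) and a deterministic sampler, has $\langle w_Q,w^*\rangle/k\to1$ in probability.

Finally, the choice of sampler matters. The sampler of Chen et al. (2025) draws $k$ indices without replacement, with weights $\max(\tilde w_i,0)$. For very sparse coefficients, its exponent is no better than that of blind guessing.

**Proposition 4.5.** Let $k=d^{o(1)}$ and use that sampler with any fixed $\eta>0$. Then w.h.p., $\mathbb P(w_t=w^*\mid\text{data})\le e^{-(1-o(1))K}$ for all $t\ge1$.

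Both results are proved in Appendix D.

## 5 Conclusions and Limitations

For in-context sparse regression, the optimal trade-off among context length, reasoning length and sample number has a closed form. For $T\ll K/\log k$, softmax sampling with geometric cooling is optimal among all one-layer decoders.

The results give the leading term of $\log N$, and lower-order terms may matter at moderate sizes. The lower bound requires $\sigma>0$. The samplers used for $\tau>0$ search an exponentially large set internally, so they are optimal in forward passes but not efficient. The weights are constructed rather than trained, and we report no experiments on language models.

## Appendix A: Technical Results

We write $P_L$ for orthogonal projection onto $L$, and $P_L^\perp=I-P_L$. The space $\mathbb R^F$ consists of the vectors supported on $F$. We use $\sum_{j\le x}\binom Mj\le(eM/x)^x$ for $0<x\le M$.

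Let $I(x)=x-1-\log x$ for $x\le1$, and $I(x)=0$ for $x>1$. If $Y\sim\mathcal N(\mu,vI_M)$ with any mean $\mu$, direct integration and Chernoff's bound give
$$\mathbb Ee^{-\lambda\|Y\|^2}\le(1+2\lambda v)^{-M/2}\quad(\lambda\ge0),\qquad\mathbb P(\|Y\|^2\le xvM)\le e^{-MI(x)/2}.\tag{2}$$

### A.1 Reduction to matrix–vector queries

A *query algorithm* receives $y$ and private randomness. It makes right queries $v\mapsto Xv$ and left queries $u\mapsto X^\top u$, and outputs a $k$-set $\hat S$. Its *transcript* consists of $y$, the randomness and the answers. We write $U$ and $L$ for the current spans of the right and left queries.

A *$(T,Q)$-algorithm* makes at most $Q$ queries of each type, in $T\le Q+1$ rounds. In each round it fixes a batch of right queries, receives their answers, and then makes left queries. The first batch is deterministic.

A path of any decoder is a $(T,T)$-algorithm. To see this, let $(v,c)$ be the first two blocks of $Wh_{t-1}$. The scores of the example tokens are $Xv+cy$. If $u$ is their vector of attention weights, they contribute $(X^\top u,y^\top u,0,0)$ to the attention output. Everything else in the forward pass is already known. The first $v$ is deterministic, and an answer outside $\mathcal W$ may be replaced by any $k$-set.

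The next lemma is standard.

**Lemma A.1 (Gaussian conditioning).** Let a standard Gaussian matrix $G$ be queried adaptively, using side information independent of $G$. Given the transcript, $G-P_L^\perp GP_U^\perp$ is determined, and $P_L^\perp GP_U^\perp$ has the law of $P_L^\perp G'P_U^\perp$ for an independent copy $G'$.

*Proof.* Use induction on the queries. In suitable orthonormal bases of $L^\perp$ and $U^\perp$, chosen from the past, a nonredundant query reveals one row or column of the remaining Gaussian block. The other entries remain independent standard Gaussians. ∎

### A.2 Typical prompts

Let $\xi=5\sqrt{k/n}$, which tends to zero. For $F\subset[d]$, define the list
$$\Lambda_F=\{i:\langle a_i,r_F\rangle\ge(1-\sqrt\xi)n\}.$$
A $k$-set $S'\supset F$ is *$F$-admissible* if at most $2\xi k$ elements of $S'\setminus F$ lie outside $\Lambda_F$.

**Lemma A.2.** Fix $\rho\in(0,1]$. There is an event $\mathcal T_\rho$ of the data, holding w.h.p., on which $\|z\|^2\le2n$ and the following hold for all $F\subset S$, with $m=k-|F|$.

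1. $\|r_F\|^2\le(1+\xi)n(m+\sigma^2)$.
2. $\sum_{i\in S}(\langle a_i,r_F\rangle/n-1\{i\notin F\})^2\le2\xi^2k$. In particular, $S$ is $F$-admissible.
3. For $B\subset S\setminus F$ with $|B|=j\ge1$,
$$\|X1_B-(j/m)r_F\|^2\le(1+\xi)n\big(j(1-j/m)+\sigma^2\big).$$
4. If $m\le\rho k$, there are at most $e^{((\rho-\alpha)_++o(1))K}$ $F$-admissible sets.

*Proof.* Let $Z=(X_S,z)$. Its singular values lie in $\sqrt n\pm(\sqrt{k+1}+s)$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Taking $s=\sqrt k$ gives $\|Z^\top Z/n-I\|\le\xi$ w.h.p. Since $r_F=Z(1_{S\setminus F},\sigma)$, items 1–3 and the bound on $z$ follow.

Condition on $S$ and such a $Z$. If $m\le\rho k$, the indices outside $S$ enter $\Lambda_F$ independently, each with probability at most $e^{-(\alpha/\rho-o(1))\ell}$. Choose
$$M=6k\,e^{((1-\alpha/\rho)_++o(1))\ell}\ge6k$$
to be at least six times the expected number that enter. By Chernoff's bound, more than $M$ enter with probability at most $2^{-M}$. A union bound gives $|\Lambda_F|\le M+k$ for all such $F$, w.h.p. The number of admissible sets is then at most
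$$\Big(\frac{e(M+k)}{\rho k}\Big)^{\rho k}\Big(\frac{ed}{2\xi k}\Big)^{2\xi k}=e^{((\rho-\alpha)_++o(1))K}.\qquad∎$$

### A.3 Few completions are consistent with the queries

Suppose an algorithm has computed a set $F$ and the vector $r_F$, and that $r_F\in L$. A *candidate* is an $F$-admissible set $S'$ with
$$\|P_Lr_{S'}\|^2\le2\sigma^2n.$$
The family $\mathcal C$ of candidates is determined by the transcript. On $\mathcal T_\rho$, if $F\subset S$ then $S\in\mathcal C$.

We need to bound $|\mathcal C|$ even on the exponentially rare paths that guess correctly.

**Lemma A.3.** Fix $\rho\in(0,1]$ with $\rho<\alpha+\tau$, and let $p\log k/(2K)\to\tau$. Consider a query algorithm with $\dim U=o(K)$. Let $\mathcal E$ be the event that $\mathcal T_\rho$ holds and the algorithm ends with
$$F\subset S,\qquad k-|F|\le\rho k,\qquad r_F\in L,\qquad\dim L\ge p.$$

1. For fixed $\varepsilon>0$, eventually $\mathbb P(\mathcal E,\ |\mathcal C|>e^{\varepsilon K})\le e^{-2K}$.
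2. If $\tau>0$ and $\gamma>0$ is fixed, then $\mathbb P(\mathcal E,\ \exists S'\in\mathcal C:\operatorname{dist}^2(1_{S'},U+\mathbb R^S)\ge\gamma k)\to0$.

The bounds are uniform over algorithms with a common bound on $\dim U$.

*Proof.* If $\tau=0$, then $\rho<\alpha$ and Lemma A.2(4) suffices. Assume $\tau>0$. Fix $\gamma>0$ and an integer $J$. Call $(S_1,\dots,S_J)$ *separated* if, for each $b\le J$,
$$\operatorname{dist}^2\big(1_{S_b},\ U+\mathbb R^S+\operatorname{span}(1_{S_1},\dots,1_{S_{b-1}})\big)\ge\gamma k.$$
A tuple that is separated at the end was separated at all earlier times.

*Separated tuples of candidates are unlikely.* Condition on $S,X_S,z$ and the private randomness. The algorithm now queries the independent Gaussian matrix $X_{S^c}$. Fix a possible value $F^\circ\subset S$ of $F$. Prepend the left query $r_{F^\circ}$, whose answer the algorithm ignores. This answer determines the $F^\circ$-admissible sets. If there are more of them than Lemma A.2(4) allows, $\mathcal E$ fails. Otherwise, fix a $J$-tuple of them.

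Let $u_1,u_2,\dots$ be the successive new unit directions of the left queries, obtained by Gram–Schmidt after $r_{F^\circ}$. Put $Y_i=(\langle u_i,r_{S_b}\rangle)_{b\le J}$. By Lemma A.1, $Y_i$ is Gaussian given the past. Its covariance is the Gram matrix of the vectors $P^\perp_{U+\mathbb R^S}1_{S_b}$. While the tuple is separated, this matrix has determinant at least $(\gamma k)^J$.

If the tuple is no longer separated, or $u_i$ does not exist, replace $Y_i$ by an independent $\mathcal N(0,\gamma kI_J)$ vector. With $p'=p-1$, the joint density of $Y_1,\dots,Y_{p'}$ is then at most $(2\pi\gamma k)^{-Jp'/2}$.

Suppose $\mathcal E$ holds, $F=F^\circ$, and the tuple ends as a separated tuple of candidates. Then none of these $p'$ vectors was replaced, and $u_1,\dots,u_{p'}\in L$. Hence $\sum_{i\le p'}Y_{i,b}^2\le2\sigma^2n$ for every $b$. A ball of radius $R$ in $\mathbb R^{p'}$ has volume at most $(2\pi eR^2/p')^{p'/2}$, so this event has probability at most
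$$\Big(\frac{2e\sigma^2n}{\gamma kp'}\Big)^{Jp'/2}=e^{-J(\tau-o(1))K}.$$
Here we used $p'=o(n)$, which gives $p'\log(n/p')=o(K)$. Summing over tuples and over $F^\circ$ yields
$$\mathbb P(\mathcal E,\ \mathcal C\text{ contains a separated }J\text{-tuple})\le2^ke^{-J(\tau-(\rho-\alpha)_+-o(1))K}.\tag{3}$$
Since $\tau>(\rho-\alpha)_+$, the case $J=1$ proves item 2. A large constant $J$ makes (3) at most $e^{-2K}$.

*Large families contain separated tuples.* Let $A$ be any subspace of dimension $o(K)$. Its ball of radius $\sqrt k$ has a $\sqrt{\gamma k}$-net of size $e^{o(K)}$. A vector of $\mathcal W$ within $\sqrt{\gamma k}$ of $A$ is within $2\sqrt{\gamma k}$ of a net point. Two such vectors with the same net point differ in at most $16\gamma k$ coordinates. So there are at most $e^{(16\gamma+o(1))K}$ such vectors.

Assume $\varepsilon<1$ and take $\gamma=\varepsilon/20$. If $|\mathcal C|>e^{\varepsilon K}$, we can choose a separated $J$-tuple from $\mathcal C$ one set at a time. Item 1 follows from (3). ∎

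### A.4 Measuring the progress of arbitrary queries

Right queries need not be sparse. The next lemma assigns them a set of "found" indices with a short description.

**Lemma A.4.** Fix $\delta\in(0,1)$. Let $U_t$ be the span of the right queries in rounds $1,\dots,t$ of a $(T,Q)$-algorithm, where $Q=o(K)$. There are sets $\emptyset=F_0\subset F_1\subset\dots\subset F_T\subset S$, changing at most $16/\delta$ times, such that
$$\|P_{U_t+\mathbb R^{F_t}}1_B\|^2\le\delta k\qquad\text{for all }B\subset S\setminus F_t.\tag{4}$$
There is a string, taking at most $e^{o(K)}$ values, from which each $F_t$ can be computed using only the right query vectors of rounds $1,\dots,t$. The set $F_1$ depends only on $S$ and is empty w.h.p.

*Proof.* In round $t$, start from $F=F_{t-1}$. Suppose some $B\subset S\setminus F$ violates (4). Let $A$ be the projection of $U_t$ onto the coordinates outside $F$, so that $\|P_A1_B\|>\sqrt{\delta k}$. Construct a $1/2$-net of the unit sphere of $A$, of size at most $5^Q$, by a fixed rule. Some net point $v$ satisfies $\langle v,1_B\rangle\ge\sqrt{\delta k}/2$.

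The set $D=\{i:v_i\ge\frac14\sqrt{\delta/k}\}$ has at most $16k/\delta$ elements. The coordinates in $B\setminus D$ contribute at most $\sqrt{\delta k}/4$ to $\langle v,1_B\rangle$. Cauchy–Schwarz therefore gives $|B\cap D|\ge\delta k/16$. Add $B\cap D$ to $F$ and repeat, breaking ties by a fixed rule.

There are at most $16/\delta$ additions in the whole run. Each is described by its round, the index of a net point and a subset of positions in $D$. This gives at most $(1+T5^Q2^{16k/\delta})^{16/\delta}=e^{o(K)}$ strings.

Finally, $U_1$ is deterministic, so a first addition in round 1 belongs to a deterministic family of $e^{o(K)}$ sets of size at least $\delta k/16$. Each lies in $S$ with probability at most $(k/d)^{\delta k/16}=e^{-\delta K/16}$. ∎

### A.5 Change of measure

Under the null law $\mathbb P_0$, let $y\sim\mathcal N(0,kI_n)$ be independent of $X$.

**Lemma A.5.** Let $k\ge\sigma^2$, $p\le n$ and $0<D\le k$. Let $\mathcal G$ be an event of the transcript on which $\dim L\le p$, $\|y\|^2\le(1+o(1))nk$ and $\operatorname{dist}^2(1_{\hat S},U)\ge D$. Then
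$$\mathbb P(\hat S=S,\ \mathcal G)\le\frac1{|\mathcal W|}\Big(\frac k{\sigma^2}\Big)^{p/2}\Big(\frac kD\Big)^{n/2}e^{(1+o(1))n/2}\ \mathbb P_0(\mathcal G).$$

*Proof.* Given $S=S'$, the likelihood ratio of $(X,y)$ against $\mathbb P_0$ is
$$\mathcal L(S')=(k/\sigma^2)^{n/2}\exp\big(\|y\|^2/(2k)-\|r_{S'}\|^2/(2\sigma^2)\big).$$
Summing over $S'$ gives $\mathbb P(\hat S=S,\mathcal G)=|\mathcal W|^{-1}\mathbb E_0[\mathcal L(\hat S)1_{\mathcal G}]$. Under $\mathbb P_0$ and given the transcript, Lemma A.1 shows that $P_L^\perp r_{\hat S}$ is Gaussian with covariance $\operatorname{dist}^2(1_{\hat S},U)P_L^\perp$. On $\mathcal G$, (2) bounds the conditional mean of $e^{-\|r_{\hat S}\|^2/(2\sigma^2)}$ by $(\sigma^2/D)^{(n-p)/2}$. Substituting proves the claim. ∎

## Appendix B: Proof of Theorem 4.1

We prove a more general statement.

**Theorem B.1.** Let $Q\log k/(2K)\to\tau$ with $\alpha+\tau<1$, and let $\varepsilon>0$. For every $(T,Q)$-algorithm there is an event $\mathcal T$ of the data, holding w.h.p., such that eventually
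$$\mathbb P(\hat S=S,\ \mathcal T)\le e^{-(E_T(\alpha,\tau)-\varepsilon)K}.$$

Theorem 4.1 follows from Section A.1. The probability that some path succeeds is at most $\mathbb P(\mathcal T^c)+Ne^{-(E-\varepsilon/2)K}$.

*Proof.* Fix $\rho_0>0$ and $\gamma\in(0,1/2)$ with $\rho:=\rho_0+\gamma<\alpha+\tau$. Put $\delta=\gamma^3$. Constants in $O(\cdot)$ depend only on $\rho_0$. Take the sets $F_t$ of Lemma A.4, and let $\mathcal T=\mathcal T_\rho\cap\{F_1=\emptyset\}$. Write $m_t=k-|F_t|$.

**Step 1: stopping.** Work on $\mathcal T$. If some $m_t\le\rho k$, call the run *stopped* and let $s\ge2$ be the first such round. Otherwise let $s=T$.

If the run is stopped and $m_s<\rho_0k$, shrink $F_s$, keeping $F_{s-1}\subset F_s$, until $m_s=\lceil\rho_0k\rceil$. Call such a run *truncated*. In every case $k=m_1\ge\dots\ge m_s\ge\rho_0k$. Put
$$B_t=F_t\setminus F_{t-1},\qquad j_t=|B_t|,\qquad q_t=m_t/m_{t-1}.$$
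In a truncated run, $j_s\ge\gamma k-1\ge2\delta k$.

The *advice* of the run consists of the string in Lemma A.4, the round $s$, the sizes $m_t$, whether the run stopped, and the positions of any removed elements. It takes at most $e^{o(K)}$ values.

**Step 2: an algorithm for each advice.** Fix a value $a$ of the advice. Define a query algorithm $\mathcal A_a$ with the same randomness as the original. For $t=1,\dots,s$, it does the following.

1. It determines the original right queries of round $t$, without submitting them, and computes $F_t$ from $a$.
2. It makes the right query $1_{B_t}$ and the left query $r_{F_t}$.
3. It carries out round $t$ of the original algorithm, unless $t=s$ and $a$ says the run stopped.

It aborts if $a$ cannot be decoded or gives the wrong sizes. At most $16/\delta$ of the $B_t$ are nonempty, so both query spans have dimension at most $p:=Q+\lceil16/\delta\rceil+1$.

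If $a$ says the run did not stop, $\mathcal A_a$ returns the original output. Otherwise it makes left queries until $\dim L=p$ and returns a uniformly random candidate for $F_s$, aborting if there is none. Call its output $\hat S_a$. For fixed $a$, this algorithm has no access to $S$.

**Step 3: the transcript of a successful run.** Call $B_t$ *large* if $j_t\ge\gamma k$. Let $\mathcal G_a$ be the event that $\mathcal A_a$ does not abort and the following hold.

- (i) $\|y\|^2\le(1+\xi)n(k+\sigma^2)$.
- (ii) For each large $B_t$, with $U,L$ the spans just before $1_{B_t}$ is queried,
$$\operatorname{dist}^2(1_{B_t},U)\ge(1-\gamma^2)j_t,\qquad\|P_L^\perp X1_{B_t}\|^2\le(1+\gamma^2)nj_tq_t.$$
- (iii) At the end, $\operatorname{dist}^2(1_{\hat S_a},U)\ge m_s-2\delta k$.

This is an event of the transcript. We claim it holds whenever $\mathcal T$ holds, $a$ is the true advice, and $\hat S_a=S$.

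Item (i) is Lemma A.2(1). In (ii), $U\subset U_{t-1}+\mathbb R^{F_{t-1}}$, so the first inequality follows from (4). The second follows from Lemma A.2(3), since $r_{F_{t-1}}\in L$.

For (iii), an untruncated run has $U\subset U_s+\mathbb R^{F_s}$, and (4) applies to $S\setminus F_s$. In a truncated run, let $P$ project onto $A=U_{s-1}+\mathbb R^{F_{s-1}}$, and put $R=S\setminus F_s$. Then $U\subset A+\operatorname{span}(1_{B_s})$. By (4), $\|P1_R\|^2$ and $\|P1_{B_s}\|^2$ are at most $\delta k$. Since $R$ and $B_s$ are disjoint and $j_s\ge2\delta k$,
$$\operatorname{dist}^2(1_S,U)\ge\|P^\perp1_R\|^2-\frac{\langle P1_R,P1_{B_s}\rangle^2}{\|P^\perp1_{B_s}\|^2}\ge m_s-2\delta k.$$
This proves the claim.

On $\mathcal T$, in a stopped run with true advice $a$, the set $S$ is a candidate. Lemma A.3(1) bounds the number of candidates. So for both kinds of advice,
$$\mathbb P(\hat S=S,\ \mathcal T,\ \text{advice}=a)\le e^{\gamma K}\,\mathbb P(\hat S_a=S,\ \mathcal G_a)+e^{-2K}.\tag{5}$$

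**Step 4: such transcripts are rare under the null.** Under $\mathbb P_0$ and given the past, $P_L^\perp X1_{B_t}$ is Gaussian with covariance $\operatorname{dist}^2(1_{B_t},U)P_L^\perp$. The dimension of $L^\perp$ is at least $n-p=(1-o(1))n$. The function $I$ is Lipschitz on $[\rho_0,\infty)$. By (2), the conditional probability of (ii) for one large batch is at most
$$\exp\big(-\tfrac n2[I(q_t)-O(\gamma^2)-o(1)]\big).$$
There are at most $1/\gamma$ large batches. Also $I(q_t)\le(1-q_t)^2/q_t\le(j_t/k)^2/\rho_0^3$, so the other batches contribute $O(\gamma)$ to $\sum_tI(q_t)$. The sizes are fixed by $a$, so successive conditioning gives
$$\mathbb P_0(\mathcal G_a)\le\exp\Big(-\alpha K\Big[\sum_{t=2}^sI(q_t)-O(\gamma)-o(1)\Big]\Big).$$

**Step 5: combining the bounds.** For small $\gamma$, apply Lemma A.5 with $D=m_s-2\delta k>0$. Since $\prod_{t=2}^sq_t=m_s/k$,
$$\begin{aligned}\frac1K\log\mathbb P(\hat S_a=S,\mathcal G_a)&\le-1+\tau+\alpha-\alpha\sum_{t=2}^s\big(\log q_t+I(q_t)\big)+O(\gamma)+o(1)\\&=-1+\tau+\alpha+\alpha\sum_{t=2}^s(1-q_t)+O(\gamma)+o(1).\end{aligned}$$
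Set $q_t=1$ for $s<t\le T$. The product of the $q_t$ is at least $\rho_0$, so the AM–GM inequality gives $\sum_t(1-q_t)\le\psi_T(\rho_0)$. All estimates are uniform in $a$. Summing (5) over the advice yields
$$\mathbb P(\hat S=S,\mathcal T)\le e^{-(1-\alpha-\tau-\alpha\psi_T(\rho_0)-O(\gamma)-o(1))K}.$$
Choose $\rho_0$ close to $\alpha+\tau$, and then $\gamma$ small. ∎

**Remark B.2 (Deep linear attention).** Consider $D$ layers of unmasked linear attention with $b$ heads. Each layer multiplies its input $H$ on the left by $I+\sum_{i\le b}V_iHH^\top W_i/n$. Applying the product of the first $D$ such matrices, or its transpose, takes $c_D=(2b+1)c_{D-1}+b$ queries of each type, with $c_0=0$. Hence $c_D\le(2b+1)^D$. By Theorem B.1, such a model cannot go below the exponent $1-\alpha+\alpha\log\alpha$ while $(2b+1)^DT=o(K/\log k)$.

## Appendix C: Proofs of Theorems 4.2 and 4.3

### C.1 Two lemmas

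**Lemma C.1.** Fix $1=\mu_0>\dots>\mu_s\ge0$ with $\mu_{s-1}\ge\alpha$, and run Algorithm 1 with $m_t=\lfloor\mu_tk\rfloor$. For each $\varepsilon>0$, w.h.p.,
$$\mathbb P(\operatorname{supp}w_s\subset S\mid\text{data})\ge\exp\Big(-K\Big[\sum_{t=1}^s(\mu_{t-1}-\mu_t)\Big(1-\frac\alpha{\mu_{t-1}}\Big)+\varepsilon\Big]\Big).$$

*Proof.* Assume $\varepsilon<1-\alpha$. We follow one target trajectory. Let $F_0=\emptyset$ and $F_t=F_{t-1}\cup B_t$, where $B_t$ consists of the $m_{t-1}-m_t$ indices of $S\setminus F_{t-1}$ with the largest values of
$$g_i=\langle a_i,r_{F_{t-1}}\rangle/n.$$
These sets depend only on $(S,X_S,z)$. Condition on these variables, assuming Lemma A.2(1–2).

Fix $t$ and suppose $w_{t-1}=1_{F_{t-1}}$. Put
$$\beta=n/m_{t-1}=(2\alpha/\mu_{t-1}+o(1))\ell,\qquad c=1-\alpha/\mu_{t-1}+\varepsilon/2.$$
Since $\eta=\alpha$, the sampling weights are proportional to
$$\lambda_i=\exp\big(\beta(1\{i\in F_{t-1}\}/\alpha+g_i-1-\sqrt\xi)-c\ell\big).$$
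Weighted sampling without replacement selects the first to ring among independent exponential clocks with rates $\lambda_i$. It selects $F_t$ if exactly those clocks ring by time one. Thus
$$\mathbb P(w_t=1_{F_t}\mid w_{t-1},\text{data})\ge\prod_{i\in F_t}\frac{\min(1,\lambda_i)}2\cdot\exp\Big(-\sum_{i\notin F_t}\lambda_i\Big).\tag{6}$$
For $i\in S$, write $\Delta_i=|g_i-1\{i\notin F_{t-1}\}|+\sqrt\xi$. Lemma A.2(2) gives $\beta\sum_{i\in S}\Delta_i=o(K)$. There are four kinds of index.

- For $i\notin S$, $g_i$ is centered Gaussian with variance at most $(1+o(1))/\beta$. Hence $\mathbb E\lambda_i\le e^{-(1+\varepsilon/2-o(1))\ell}$. By Markov's inequality, $\sum_{i\notin S}\lambda_i\le k$ w.h.p.
- For $i\in S\setminus F_t$, we have $\lambda_i\le1$. Indeed, at most $2\xi k<|B_t|$ indices of $S\setminus F_{t-1}$ have $g_i>1+\sqrt\xi$.
- For $i\in B_t$, we have $\lambda_i\ge e^{-c\ell-\beta\Delta_i}$.
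- For $i\in F_{t-1}$, we have $\lambda_i\ge e^{-\beta\Delta_i}$, because $\beta(1/\alpha-1)\ge(2(1-\alpha)-o(1))\ell\ge c\ell$.

So (6) is at least $e^{-c|B_t|\ell-o(K)}$. Multiply over the $s$ steps. ∎

**Lemma C.2.** W.h.p., $w^*$ is the unique minimizer of $\|r(w)\|$ on $\mathcal W$. Also, for a constant $c_0>0$, w.h.p.,
$$\|r(w)\|^2\ge c_0n(\|w-w^*\|^2+\sigma^2)\qquad\text{for all }w\in\mathcal W\cup\{0\}.\tag{7}$$

*Proof.* If $\|w-w^*\|^2=2j$, conditioning on $X$ and using (2) gives
$$\mathbb P(\|r(w)\|\le\|r(w^*)\|)\le\mathbb Ee^{-\|X(w-w^*)\|^2/(8\sigma^2)}\le(1+j/(2\sigma^2))^{-n/2}.$$
Choose a constant $j_0$ so that this is at most $e^{-2K}$ for $j>j_0$. There are only $e^{o(K)}$ vectors with $1\le j\le j_0$, and each has probability $e^{-\Omega(K)}$. A union bound proves the first claim.

For (7), note that $r(w)\sim\mathcal N(0,(\|w-w^*\|^2+\sigma^2)I_n)$ given $S$. Choose $c_0$ with $\alpha I(c_0)>1$, and use (2) and a union bound. ∎

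### C.2 Proof of Theorem 4.2

By Lemma C.2, best-of-$N$ succeeds w.h.p. once some path outputs $w^*$. It suffices to show that, w.h.p., one path has conditional success probability at least $e^{-(E+\varepsilon/2)K}$.

**Constant $T$.** For the geometric schedule, the sum in Lemma C.1 equals $1-\alpha-\alpha\psi_T(\alpha)$. Since $m_T=0$, the event in that lemma is $w_T=w^*$.

**$T\to\infty$ and $\tau=0$.** Keep $m_t=k$, so that $w_t=0$, until $s$ steps remain. Then use the geometric schedule of length $s$. Take $s$ to be a large constant.

**$\tau>0$.** Fix $\rho\in(\alpha,\alpha+\tau)$ and a constant $s$. Run Algorithm 1 for $s$ steps with $\mu_t=\rho^{t/s}$, and put $F=\operatorname{supp}w_s$. Then emit the first $T-1-s$ coordinate vectors as $w_{s+1},\dots,w_{T-1}$.

The forward passes make the right queries $w_t$ and the left queries $r(w_t)$, for $t<T$. So $L$ contains $y$, $r_F$ and $a_1,\dots,a_{T-1-s}$, and $\dim L\ge T-1-s$ almost surely. By (1), the sampler knows $X^\top r(w_t)$ and $y^\top r(w_t)$. It can therefore compute $\langle r(w_t),r(w)\rangle$ for every $w$, and hence $\|P_Lr(w)\|$. It also knows $\Lambda_F$. At step $T$ it outputs a uniformly random candidate, if one exists.

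Fix $\varepsilon'>0$. By Lemma C.1, w.h.p.,
$$\mathbb P(F\subset S\mid\text{data})\ge e^{-(1-\rho-\alpha\psi_{s+1}(\rho)+\varepsilon')K}.$$
By Lemma A.3(1) and Markov's inequality, w.h.p.,
$$\mathbb P(F\subset S,\ |\mathcal C|>e^{\varepsilon'K}\mid\text{data})\le e^{-3K/2}.$$
On $\mathcal T_\rho$, the event $F\subset S$ implies $S\in\mathcal C$. For small $\varepsilon'$, the success probability is therefore at least $\frac12e^{-(1-\rho-\alpha\psi_{s+1}(\rho)+2\varepsilon')K}$. Take $s$ large, $\rho$ close to $\alpha+\tau$ and $\varepsilon'$ small. ∎

### C.3 Proof of Theorem 4.3

Let $h=\frac1{20}\sqrt{n/\log d}$, so that $h=O(\sqrt k)$. Call $w\in\mathcal W$ *near* if $\|w-w^*\|^2\le h$, and *far* otherwise. We show that the checking step preserves the truth and scatters far answers.

**Near states.** Gaussian and Bernstein tail bounds give, w.h.p.,
$$\max_{i,j}|(X^\top X/n-I)_{ij}|\le5\sqrt{(\log d)/n},\qquad\|\eta\sigma X^\top z/n\|_\infty\le\theta.$$
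For near $w$ and $i\in S$, it follows that $\tilde w_i\ge\eta-\eta/4-\theta>\theta$. So all of $S$ is eligible, and the checking step outputs $w^*$ at least as often as any other answer. For $w=w^*$, the eligible set is exactly $S$.

**Far states.** Fix a far $w$ and condition on $S$ and $r(w)$. For $i\notin S\cup\operatorname{supp}w$, the variables $\langle a_i,r(w)\rangle$ are independent $\mathcal N(0,\|r(w)\|^2)$. If $w$ satisfies (7), each such index is eligible with probability at least
$$\mathbb P\Big(\mathcal N(0,1)>2\sigma\sqrt{\log d/(c_0h)}\Big)=e^{-o(\ell)}.$$
The equality holds because $\log d/(\ell h)=O((1+\log k)^{3/2}/\sqrt k)\to0$.

By Chernoff's bound, there are at least $de^{-o(\ell)}$ eligible indices, except with probability $\exp(-de^{-o(\ell)})\le e^{-2K}$. So w.h.p. this holds for all far $w$. From any far state, each answer then has probability at most $\kappa=e^{-(1-o(1))K}$.

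**The vote.** Condition on the data. Let $\pi=\mathbb P(w_T=w^*)$ and $\bar\pi=\mathbb P(w_T\text{ is near})$, and let $f$ be the law of $w_{T+1}$. We have shown that, for all $w'\ne w^*$,
$$f(w^*)-f(w')\ge\pi-\kappa,\qquad f(w^*)\le\bar\pi+\kappa.$$
We may assume $E+\varepsilon<1$. Lemma C.1 gives $\pi\ge e^{-(E+\varepsilon/4)K}$ w.h.p.

To bound $\bar\pi$, consider the algorithm that replaces $w_T$ by a uniformly random member of $\mathcal W$ within squared distance $h$. There are $e^{o(K)}$ such members, so it succeeds with probability at least $\bar\pi e^{-o(K)}$. Theorem B.1 and Markov's inequality give $\bar\pi\le e^{-(E-\varepsilon/4)K}$ w.h.p. Hence
$$\big(\sqrt{f(w^*)}-\sqrt{f(w')}\big)^2\ge\frac{(f(w^*)-f(w'))^2}{4f(w^*)}\ge\frac1{32}e^{-(E+3\varepsilon/4)K}.$$
By Chernoff's bound, $w'$ receives at least as many votes as $w^*$ with probability at most $\exp(-N(\sqrt{f(w^*)}-\sqrt{f(w')})^2)$. The vote therefore fails with probability at most $|\mathcal W|\exp(-e^{\varepsilon K/4}/32)\to0$. ∎

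## Appendix D: Proofs of Corollary 4.4 and Proposition 4.5

### D.1 Proof of Corollary 4.4

**Item 1.** Any such scheme is a $(Q+1,Q)$-algorithm with an empty first round. Suppose that, along a subsequence, its overlap is at least $\gamma k$ with probability at least $c>0$. Decrease $\gamma$ so that $\tau':=1-\alpha-\gamma/2>\tau$.

Extend the algorithm as follows. Choose a uniformly random $\lceil\gamma k\rceil$-subset $F$ of its output, and query $1_F$ and $r_F$. Make left queries until $\dim L=\lfloor2\tau'K/\log k\rfloor$. Output a uniformly random candidate.

Lemma A.3 applies with $\rho=1-\gamma<\alpha+\tau'$. For every $\varepsilon>0$ and every event $\mathcal T$ of the data holding w.h.p., the extended algorithm satisfies
$$\mathbb P(\hat S=S,\mathcal T)\ge\big((c/2)2^{-k}-e^{-2K}\big)e^{-\varepsilon K}.$$
For small $\varepsilon$ this contradicts Theorem B.1, since $E_\infty(\alpha,\tau')>0$.

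**Item 2.** Emit the first $Q-1$ coordinate vectors and take $F=\emptyset$. As in Section C.2, the sampler can compute $\mathcal C$. It outputs a candidate $S'$ with the fewest elements in $[Q-1]$.

W.h.p., $S\in\mathcal C$ and $|S\cap[Q-1]|=o(k)$, because $Q=o(d)$. So $|S'\cap[Q-1]|=o(k)$. Here $U=\mathbb R^{[Q-1]}$. Lemma A.3(2) with $\rho=1$ gives $|S'\setminus(S\cup[Q-1])|<\gamma k$ w.h.p., for every fixed $\gamma>0$. ∎

### D.2 Proof of Proposition 4.5

Fix $w\in\mathcal W\cup\{0\}$. Given $S$ and $r(w)$, each $i\notin S\cup\operatorname{supp}w$ independently satisfies $\langle a_i,r(w)\rangle\ge\|r(w)\|$ with probability greater than $0.15$. At least $d/10$ indices do so, except with probability $e^{-\Omega(d)}$. Since $K=o(d)$, this holds w.h.p. for all such $w$. Also (7) holds w.h.p., and $\|a_i\|\le2\sqrt n$ for all $i\in S$.

The total sampling weight outside $S$ is then at least $\eta d\|r(w)\|/(10n)$. The weight on $S$ is at most $k(1+2\eta\|r(w)\|/\sqrt n)$. By (7), the ratio of the second to the first is at most $C\sqrt n\,e^{-\ell}$ for a constant $C$.

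From any state, all $k$ draws therefore land in $S$ with probability at most $(C\sqrt n\,e^{-\ell})^k$. When $k=d^{o(1)}$, we have $\log n=o(\ell)$, so this bound is $e^{-(1-o(1))K}$. ∎
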